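# How Many Linear Programs Does Dual Principal Component Pursuit Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) fits a hyperplane to $L$ points of $\mathbb R^D$ by minimizing an $\ell_1$ objective on the sphere. Its basic solver is a recursion of linear programs, known since 1987 to stop after finitely many steps. We ask how large this finite number can be. We show that for $L\ge 8D$ its worst-case value lies between $(L/4D)^{D-1}$ and $(eL/D)^{D-1}$, so that in every fixed dimension the recursion can visit a constant fraction of all candidate hyperplanes. Nearly the same delay occurs for unit-norm data in general position, with only two outliers and the standard spectral initialization. There the recursion does reach the true normal, but it first spends $(L/5D)^{D-3}$ steps more than $89^\circ$ away from it. We also show that random perturbation removes this behavior only in part. For polynomially many points and inverse polynomial noise, every run has length $\exp(O(\sqrt D\log D))$ with high probability, while runs of length $2^{D^\gamma}$ can survive for every $\gamma<1/4$.

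## 1. Introduction

Learning a hyperplane from data that contain outliers is a basic task in robust statistics and computer vision. Given points $x_1,\dots,x_L\in\mathbb R^D$, the DPCP method of Tsakiris and Vidal (2018) estimates the normal of the hyperplane by solving

$$\min_{\|b\|=1} F(b),\qquad F(b):=\sum_{j=1}^L|x_j\cdot b|. \tag{1}$$

The constraint is non-convex, and their main algorithm replaces it by its tangent hyperplane at the current estimate $n$:

$$\mathrm{LP}(n):\qquad \min_b F(b)\quad\text{s.t.}\quad n\cdot b=1. \tag{2}$$

The normalized solution becomes the next estimate. This recursion goes back to Späth and Watson (1987), who proved that it stops at a critical point of (1) after finitely many steps. Tsakiris and Vidal proved that, for well-distributed data and a suitable initialization, this critical point is orthogonal to the inliers.

In both results finiteness comes from counting. Each iterate is normal to a hyperplane spanned by $D-1$ data points, and no hyperplane is visited twice. The resulting bound $\binom{L}{D-1}$ is the cost of exhaustive search. In contrast, the experiments of Tsakiris and Vidal use at most ten linear programs per normal vector. Since every step optimizes globally over a whole tangent hyperplane, one might expect the counting bound to be very wasteful.

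In this paper we show that the counting bound is tight up to a factor $C^D$ (Theorem 5). The exponent drops by at most two if we require unit-norm data, spectral initialization and eventual recovery of the true hyperplane (Theorem 6). We then show that the smoothed complexity of the recursion is subexponential in $D$ (Theorem 8), yet superpolynomial (Theorem 9).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B(y,\varrho)$ for a closed Euclidean ball, and $e_i$ for the standard basis vectors. The subdifferential of a convex function $g$ is $\partial g$, and $E^+$ is the pseudoinverse of a matrix $E$. The letter $C$ denotes absolute constants. Auxiliary symbols are local to each proof.

## 2. Prior Art

**The Späth–Watson recursion.** Besides the works above, Tsakiris and Vidal (2017) analyzed the recursion for unions of hyperplanes. Zhu et al. (2018) sharpened the recovery theory of DPCP, and gave conditions on the data and the initial angle under which one linear program suffices. These results concern favorable instances. We know of no earlier superpolynomial lower bound for the recursion, and of no smoothed analysis of it.

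**Related iterations.** Up to scaling, (2) maximizes $n\cdot b$ over the polytope $\{F\le1\}$. It is thus an instance of iterated linear optimization (Felzenszwalb et al., 2021), and a relative of the nonlinear inverse power method (Hein and Bühler, 2010). The flat recursion of §4.1 is a polyhedral difference-of-convex algorithm (Pham Dinh and Le Thi, 1997).

**Long paths.** Forcing a smaller instance to be traversed back and forth is the idea of Klee and Minty (1972), developed into deformed products by Amenta and Ziegler (1999). Exponential transients are also known for symmetric threshold networks (Goles and Olivos, 1981) and for $k$-means (Vattani, 2011). We use the same idea. To match the counting bound, however, each additional dimension must multiply the length by a factor of order $L/D$. Moreover, there is no pivot rule to exploit, since each step is a global optimization.

**Smoothed analysis.** Small random perturbations make the shadow-vertex simplex method (Spielman and Teng, 2004) and $k$-means (Arthur et al., 2011) polynomial. Our upper bound follows a pattern from this literature, in which one limits the number of simultaneous near-degeneracies and deduces progress over a window of steps; see Manthey and Röglin (2009). The closest precedent for our smoothed lower bound is due to Michel and Scott (2024). They used random subset sums (Lueker, 1998) to tune a perturbed sparse Max-Cut instance to exponential precision, and obtained executions of 3-FLIP of length $2^{\Omega(\sqrt n)}$ with adversarially chosen moves. We borrow this tuning principle and implement it by a second moment argument in the spirit of Karmarkar et al. (1986). In our setting every entry of the data is perturbed, and only the initial vector is chosen.

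## 3. Problem Formulation

### 3.1 Data models

A *dataset* is a family $x_1,\dots,x_L$ that spans $\mathbb R^D$, where $D\ge2$, so that $F$ is a norm. We also consider two more specific models.

In the *inlier–outlier model* all points have unit norm, the inliers lie in a hyperplane $\mathcal S$, and the outliers lie outside it. The data are in *general position* if any $D$ points that are not all inliers are linearly independent. This is the hyperplane case of the model of Tsakiris and Vidal (2018).

In the *smoothed model* one fixes $0<\sigma\le1$ and base points with $\|\bar x_j\|\le1$, and observes

$$x_j=\frac{\bar x_j+\sigma \zeta_j}{\|\bar x_j+\sigma \zeta_j\|},\qquad \zeta_j\sim\mathcal N(0,I_D)\ \text{independent}. \tag{3}$$

### 3.2 The length of the recursion

A *vertex* is a unit vector orthogonal to $D-1$ linearly independent data points. Problem (2) always has a solution that is a multiple of a vertex (Späth and Watson, 1987). A *run* is a sequence of unit vectors $n_0,n_1,\dots$ in which $n_{k+1}$ is a vertex obtained by normalizing a solution of $\mathrm{LP}(n_k)$. Its *length* is the least $T$ with $n_{T+1}=n_T$. The *spectral initialization* takes for $n_0$ an eigenvector of $\sum_jx_jx_j^\top$ with the smallest eigenvalue.

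Let $\phi_k$ be the angle between $n_k$ and $n_{k+1}$. The chosen solution of $\mathrm{LP}(n_k)$ is $n_{k+1}/\cos\phi_k$, and $n_k$ is feasible. Hence

$$F(n_{k+1})\le F(n_k)\cos\phi_k. \tag{4}$$

In a run of length $T$ the vertices $n_1,\dots,n_T$ are therefore distinct up to sign, and $T\le\binom L{D-1}$.

**Problem 1.** *Determine the maximal length $\mathcal T(L,D)$ of a run on $L$ points of $\mathbb R^D$. Decide whether long runs persist in the inlier–outlier model and in the smoothed model.*

## 4. Complexity Theory of the Recursion

We first study a simpler recursion that describes (2) in a small neighborhood of a point of the sphere (§4.1). We then use it to treat the worst case (§4.2) and the smoothed model (§4.3). All proofs are in §5.

### 4.1 The underlying flat recursion

Let $g(y)=\sum_{j=1}^m|a_j\cdot y+c_j|$ be a function on $\mathbb R^d$, and consider the iteration

$$y_{k+1}=\operatorname*{argmin}_y\ \big[g(y)-y_k\cdot y\big],\qquad\text{that is,}\qquad y_k\in\partial g(y_{k+1}).$$

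We need orbits along which this inclusion holds with room to spare.

**Definition 2.** *Let $R\ge8$. A sequence $y_0,\dots,y_T$, extended by $y_{T+1}:=y_T$, is an $R$-track of $g$ if*

1. *$\mathbb B(y_k,1/R)\subset\partial g(y_{k+1})$ and $\|y_k\|\le R$ for $0\le k\le T$;*
2. *$\|y_k-y_l\|\ge1/R$ for $0\le k<l\le T$;*
3. *$\sum_j(\|a_j\|+|c_j|)\le R$.*

An $R$-track remains a track when $R$ is increased.

**Proposition 3.** *For every $d\ge1$ and every odd $q\ge3$ there is a function $g$ with $m=2d(q+1)+1$ terms that has an $R$-track with $T\ge q^d$ and $R\le q^{Cd}$. Moreover, $e_d\cdot y_T>e_d\cdot y_k$ for all $k<T$.*

The construction adds one coordinate at a time. The new coordinate climbs a ladder of slightly tilted hyperplanes, arranged in pairs. The two hyperplanes of a pair form a wedge, which pushes the old coordinates toward its narrow end. The new coordinate can cross the wedge only after the old coordinates have arrived there. Consecutive wedges point in opposite directions, so the whole old track must be traversed again in each wedge.

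The next lemma moves a track to the sphere. It tolerates errors in the data, and these errors do not accumulate along the run.

**Lemma 4.** *Let $y_0,\dots,y_T$ be an $R$-track of $g$, and let $0<\varepsilon\le R^{-3}$ and $K>0$. Let $F$ be a norm on $\mathbb R^{d+1}$ such that*

$$\big|F(\varepsilon y,1)/K-1-\varepsilon^2g(y)\big|\le\varepsilon^2R^{-4}\qquad\text{whenever }\|y\|\le2R. \tag{5}$$

*Let $n_0$ be the normalization of $(\varepsilon y_0,1)$, and let $n_{k+1}$ be any normalized solution of $\mathrm{LP}(n_k)$. Then for $k\le T$ the vector $n_k$ is the normalization of $(\varepsilon y,1)$ for some $y$ with $\|y-y_k\|<1/(4R)$. In particular, $n_0,\dots,n_T$ are distinct.*

### 4.2 Worst-case length

**Theorem 5.** *For all $D\ge2$ and $L\ge8D$,*

$$\Big(\frac{L}{4D}\Big)^{D-1}\le\mathcal T(L,D)\le\binom{L}{D-1}\le\Big(\frac{eL}{D}\Big)^{D-1}.$$

*The lower bound holds for every run from a suitable initial vector, on a dataset in which any $D$ points are linearly independent.*

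The upper bound is the counting bound of Späth and Watson. The theorem shows that it has the right order in every fixed dimension, and that $8D$ points already allow $2^{D-1}$ steps.

The points in Theorem 5 have unequal norms, and the initial vector is chosen by us. The next result removes both features.

**Theorem 6.** *Let $D\ge4$ and $L\ge CD$. There is a dataset in the inlier–outlier model, in general position, with $L-2$ inliers and two outliers, and an integer $T\ge(L/5D)^{D-3}$, such that the following hold.*

1. *The normal of $\mathcal S$ is, up to sign, the unique global minimizer of (1).*
2. *In every run from the spectral initialization, $n_0,\dots,n_T$ make an angle smaller than $1^\circ$ with $\mathcal S$, and $n_{T+1}$ is the normal of $\mathcal S$.*

Thus the relaxation (1) is exact and the recursion solves it, but only after exponentially many linear programs. This is consistent with the known recovery guarantees, because our inliers are far from uniformly distributed in $\mathcal S$.

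In practice the recursion is stopped once the relative decrease of $F$ is at most a tolerance $\tau$. This bounds the running time, but on these data it gives the wrong answer.

**Corollary 7.** *With spectral initialization and tolerance $0<\tau<1$, the recursion stops within $1+(\log L)/(2\tau)$ steps on every dataset. If this number is at most $(L/5D)^{D-3}$, then on the dataset of Theorem 6 the output is more than $89^\circ$ away from the true normal.*

### 4.3 Smoothed length

The constructions above use exponentially small scales, so it is natural to ask whether noise destroys them. Noise does shorten all runs substantially.

**Theorem 8.** *In the smoothed model, with probability at least $1-3/L$, every run from every initial vector has length at most*

$$13\,L^{4\sqrt D+8}\,\sigma^{-2}\log(L/\sigma).$$

Taking all base points equal to zero covers uniformly random data. However, in contrast to the situation for $k$-means, the bound cannot be improved to a polynomial in $L$, $D$ and $1/\sigma$.

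**Theorem 9.** *Fix $0<\gamma<1/4$. For every large $D$ there are $L\le3D$ base points with the following property. For every $0<\sigma\le D^{-3}$, with probability $1-o(1)$ as $D\to\infty$, the dataset (3) admits an initial vector from which every run has length at least $2^{D^\gamma}$.*

The mechanism is as follows. Most of the points create a very large family of low-dimensional subspaces, each of which traps the recursion even after perturbation. The remaining $O(D^\gamma)$ points are uniformly random. The family is so large that, on one of its subspaces, the projections of the random points reproduce the function of Proposition 3 to exponential precision. As is usual in the smoothed analysis of local search, the initial vector may depend on the perturbed data.

## 5. Proofs

### 5.1 Proof of Proposition 3

**The construction.** Set

$$H=q+\tfrac12,\quad \delta=\frac1{100q},\quad \beta_0=\frac{1+\delta}2,\quad \kappa=\frac{\beta_0}{1-\delta q}\in(0.5,\,0.51),\quad \alpha=\frac\delta\kappa,\quad \mu_d=\frac{\delta}{2^{d+1}}.$$

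For $0\le i\le2q+1$ let $h_i=i-H$. Let $w_i=1/2$, except that $w_0=w_{2q+1}=1$. For $0\le j\le q$ let

$$\theta_j=(-1)^{j+1},\qquad \Delta_j(t)=H-\theta_jt,\qquad \psi_{2j}=-\Delta_j,\qquad\psi_{2j+1}=\Delta_j.$$

Since $q$ is odd, $\theta_0=-1$ and $\theta_q=1$. Write $t(u)$ for the last coordinate of a vector $u$. Define functions $g_d$ on $\mathbb R^d$ and diagonal matrices $\Omega_d$ by $g_1(\eta)=\sum_iw_i|\eta-h_i|$, $\Omega_1=1$, and

$$g_{d+1}(u,\eta)=\alpha g_d(u)+\sum_{i}w_i\big|\eta-h_i-\delta\psi_i(t(u))\big|,\qquad \Omega_{d+1}=\operatorname{diag}\big(\alpha\Omega_d-\delta^2e_de_d^\top,\ 1\big). \tag{6}$$

The function $g_d$ has $2d(q+1)$ terms. The diagonal entries of $\Omega_d$ lie in $[\delta^{d-1},1]$, and the last one is $1$. Since $h_{2q+1-i}=-h_i$ and $\psi_{2q+1-i}(t)=-\psi_i(-t)$, every $g_d$ is even.

For $u,u'\in\mathbb R^d$ write $u\to_\beta u'$ if

$$\Omega_d(u+\beta e_d+\xi)\in\partial g_d(u')\qquad\text{for all }\|\xi\|_\infty\le\mu_d.$$

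By evenness, $u\to_\beta u'$ implies $-u\to_{-\beta}-u'$.

**Claim.** For every $d$ there are $u_0,\dots,u_T\in\mathbb R^d$, with $T\ge q^d$ and $u_T=-u_0=:P$, such that:

- (i) $u_k\to_{\beta_0}u_{k+1}$ for $k<T$;
- (ii) $P\to_\beta P$ for all $\beta\in[-1/4,3/4]$;
- (iii) $|t(P)-H|\le1/8$, and $t(u_k)\le H-7/8$ for $k<T$;
- (iv) $\|u_k\|_\infty\le H+1/8$, and $\|u_k-u_l\|_\infty\ge3/4$ for $k\ne l$.

**The case $d=1$.** Let $I_i=\partial g_1(h_i)$. Then $I_i=[h_i-\frac12,h_i+\frac12]$ for $1\le i\le2q$, while $I_{2q+1}=-I_0=[H-\frac12,H+\frac32]$. Since $\beta_0+\xi\in[\frac12+\frac\delta4,\frac12+\frac{3\delta}4]$ for $|\xi|\le\mu_1$, the sequence $u_k=h_k$, $0\le k\le 2q+1$, satisfies the claim.

**One step in dimension $d+1$.** Assume the claim for $d$. For $u\in\mathbb R^d$ with $|t(u)|\le H+1/8$, define its lift to level $i$ by

$$u^{[i]}=\big(u,\ h_i+\delta\psi_i(t(u))\big).$$

Note that $|\delta\psi_l(t(u))|\le1/8$ for all $l$. Hence at a point on level $i$ the $i$th affine function in (6) vanishes, and the $l$th has the sign of $i-l$.

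For $z\in I_i$, put $s_l=\operatorname{sign}(i-l)$ for $l\neq i$, and let $s_i\in[-1,1]$ be determined by $\sum_lw_ls_l=z$. Define $W(z)=\sum_lw_ls_l\psi_l'$. On $I_i$ the function $W$ is affine with slope $\psi_i'$.

Let $z_j=2j-q$ be the common endpoint of $I_{2j}$ and $I_{2j+1}$. At $z_j$ we have $s_l=1$ for $l\le2j$ and $s_l=-1$ otherwise. If all weights were $1/2$, the $j$th pair of terms would contribute $\theta_j$ to $W(z_j)$ and the other pairs would cancel. The extra weights at the two ends contribute $(\theta_0+\theta_q)/2=0$. Therefore

$$W(z)=\theta_j\big(1-|z-z_j|\big)\qquad\text{on }I_{2j}\cup I_{2j+1}. \tag{7}$$

By the sum rule, $\partial g_{d+1}(u'^{[i]})$ consists of the vectors $(\alpha v-\delta W(z)e_d,\ z)$ with $v\in\partial g_d(u')$ and $z\in I_i$. Thus $(u,\eta)\to_\beta u'^{[i]}$ holds provided that, for all $(\xi,\xi')\in\mathbb R^d\times\mathbb R$ of sup-norm at most $\mu_{d+1}$,

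$$z:=\eta+\beta+\xi'\in I_i,\qquad \Omega_d(u+Be_d+\xi)\in\partial g_d(u'),\qquad\text{where } B:=\kappa\big(W(z)-\delta\,t(u+\xi)\big). \tag{8}$$

We verify (8) in four cases. Throughout, $|\xi'|\le\delta/8$ and $|\delta\,t(u+\xi)|\le0.02$, and $\Delta$ stands for $\Delta_j(t(u))$.

*(a) For $k<T$, $(\theta_ju_k)^{[2j]}\to_{\beta_0}(\theta_ju_{k+1})^{[2j]}$.* Here $7/8\le\Delta\le2H+1/8$ and $z=z_j+\delta(\frac12-\Delta)+\xi'$. So $z\in[z_j-1,z_j]\subset I_{2j}$, and (7) gives

$$W(z)=\theta_j(1-\delta q+\xi')+\delta\,t(u),\qquad B=\theta_j\beta_0+\kappa\big(\theta_j\xi'-\delta\,t(\xi)\big).$$

Hence $\|(B-\theta_j\beta_0)e_d+\xi\|_\infty\le2\mu_{d+1}=\mu_d$, and (8) follows from (i) and evenness.

*(b) $(\theta_jP)^{[2j]}\to_{\beta_0}(\theta_jP)^{[2j+1]}$.* Now $|\Delta|\le1/8$, so the same formula for $z$ gives $0<z-z_j<\delta$. Thus $z\in I_{2j+1}$ and $\theta_jB\in[0,3/4]$, and (ii) applies.

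*(c) For $j<q$, $(\theta_jP)^{[2j+1]}\to_{\beta_0}(\theta_jP)^{[2j+2]}$.* Here $z=z_j+1+\delta(\frac12+\Delta)+\xi'$ lies in $(z_j+1,z_j+1+\delta)\subset I_{2j+2}$. By (7), $|W(z)|\le\delta$. So $|B|\le1/4$, and (ii) applies.

*(d) For $\beta\in[-1/4,3/4]$, $P^{[2q+1]}\to_\beta P^{[2q+1]}$.* Here $|z-H-\beta|\le\delta/4$, so $z\in I_{2q+1}$ and $|W(z)-(\frac12-\beta)|\le\delta/4$. Hence $B/\kappa\in[-0.28,0.78]$, so $B\in[-1/4,3/4]$, and (ii) applies.

**The new sequence.** Start at $(-P)^{[0]}$, and use (b) and (c) to reach level $2$. For $j=1,\dots,q$, level $2j$ is entered at the lift of $\theta_{j-1}P=\theta_ju_0$. By (a), $T$ steps lead to the lift of $\theta_jP$. We then apply (b), followed by (c) if $j<q$.

After $qT+2q+1$ steps the sequence ends at $P^{[2q+1]}=-\big((-P)^{[0]}\big)$. This proves (i) in dimension $d+1$, and (d) is (ii). The last coordinate of a point on level $i$ is within $1/8$ of $h_i$, and only the final point lies on the top level. Points on the same level are lifts of distinct points $\theta_ju_k$. These facts give (iii) and (iv), and the claim follows.

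**Euclidean coordinates.** Put

$$y_k=\Omega_d^{1/2}u_k,\qquad g(y)=g_d(\Omega_d^{-1/2}y)+\beta_0\,|q+2-t(y)|.$$

Then $\partial g(y_k)=\Omega_d^{-1/2}\partial g_d(u_k)-\beta_0e_d$. By (i) and (ii), $\partial g(y_{k+1})$ contains $\mathbb B(y_k,\mu_d\delta^{d/2})$ for $k\le T$. The points $y_k$ are $\frac34\delta^{d/2}$-separated, and their norms and the coefficients of $g$ are at most $q^{Cd}$. So they form an $R$-track with $R\le q^{Cd}$. The last assertion is (iii). ∎

### 5.2 Proof of Lemma 4

Write $F(\varepsilon y,1)=K(1+\varepsilon^2G(y))$, so that $|G-g|\le R^{-4}$ on $\mathbb B(0,2R)$. Let $\varrho=1/(4R)$, and suppose that $n_k$ is the normalization of $(\varepsilon y,1)$ with $\|y-y_k\|<\varrho$.

For $y'\in\mathbb B(y_{k+1},\varrho)$, the objective of $\mathrm{LP}(n_k)$ at the feasible multiple of $(\varepsilon y',1)$ is a fixed positive constant times

$$\Phi(y')=\frac{1+\varepsilon^2G(y')}{1+\varepsilon^2\,y\cdot y'}.$$

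Let $\lambda=\Phi(y_{k+1})$. Both $|G(y_{k+1})|$ and $|y\cdot y_{k+1}|$ are at most $2R^2$. Hence $|\lambda-1|\le8R^{-4}$, and so $\|\lambda y-y_k\|\le\varrho+16R^{-3}\le1/(2R)$.

If $\|y'-y_{k+1}\|=\varrho$, Definition 2 gives $g(y')-g(y_{k+1})\ge y_k\cdot(y'-y_{k+1})+\varrho/R$. Therefore

$$G(y')-G(y_{k+1})-\lambda y\cdot(y'-y_{k+1})\ge\frac{\varrho}{2R}-\frac2{R^4}>0,$$

which says that $\Phi(y')>\lambda$.

The feasible points corresponding to $\mathbb B(y_{k+1},\varrho)$ form a compact convex neighborhood, in the constraint hyperplane, of the point corresponding to $y_{k+1}$. The convex function $F$ is strictly larger on the boundary of this neighborhood than at that point. Hence all minimizers lie in its interior, which completes the induction. The iterates are distinct because the $y_k$ are $4\varrho$-separated. ∎

### 5.3 Proof of Theorem 5

The upper bounds follow from §3.2 and the inequality $(D-1)!\ge(D/e)^{D-1}$.

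For the lower bound let $d=D-1$, $a=\lfloor(L-2)/(4d)\rfloor\ge2$ and $q=2a-1$. Then

$$q\ge a+1\ge\frac{L-1}{4d}\ge\frac L{4D}.$$

Proposition 3 gives a function $g$ with $m=4da+1<L$ terms and a track with $T\ge q^d$. Let $\varepsilon=R^{-3}$. Take as data the $m$ points $(\varepsilon a_j,\varepsilon^2c_j)$, together with $L-m$ copies of $e_D/(L-m)$. Then $F(\varepsilon y,1)=1+\varepsilon^2g(y)$ exactly. Condition (5), with $K=1$, survives every sufficiently small perturbation of the points, so we may make any $D$ of them linearly independent. Lemma 4 finishes the proof. ∎

### 5.4 Proof of Theorem 6

We use the following uniqueness criterion.

**Lemma 10.** *Let $F$ be a norm on a Euclidean space, $b'\ne0$, $n$ a unit vector and $\rho>0$. Suppose that $\rho n$ is an interior point of $\partial F(b')$ relative to the hyperplane $\{p:p\cdot b'=F(b')\}$. Then $\mathrm{LP}(n)$ has a unique solution, and it is a positive multiple of $b'$.*

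*Proof.* The vector $\rho b'/F(b')$ is feasible and has value $\rho$. For feasible $b$ and all small $\xi\perp b'$ we have $F(b)\ge(\rho n+\xi)\cdot b=\rho+\xi\cdot b$. Unless $b$ is parallel to $b'$, some such $\xi$ makes this larger than $\rho$. ∎

**Preparing the track.** Let $d=D-3$, let $q$ be the least odd integer with $q\ge L/(5D)$, and take $g$ and $y_0,\dots,y_T$ from Proposition 3. Define

$$\chi_k=g(y_{k+1})-y_k\cdot y_{k+1},\qquad 0\le k\le T.$$

For a vector $v$, replace $y_k$ by $y_k-v$ and $g(y)$ by $g(y+v)+|c-v\cdot y|$, with $c$ large. This preserves the property that $y_k$ is interior to $\partial g(y_{k+1})$. It changes $\chi_k$ by $v\cdot y_k$ plus a number independent of $k$. Choose $v=y_0+\Lambda e_d$ with $\Lambda$ large. By the last assertion of Proposition 3, we may then assume that $g$ has $m=2d(q+1)+2$ terms and that, for some $\chi_*$,

$$y_0=-\Lambda e_d,\qquad \chi_k<\chi_*<\chi_T\quad\text{for all }k<T. \tag{9}$$

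These objects are now fixed, and all limits below are as $\varepsilon\to0$.

**The dataset.** Let $e_1,\dots,e_d,e_0,f,\nu$ be an orthonormal basis of $\mathbb R^D$, and let $\mathcal S=\nu^\perp$. Let $\phi$ be half a degree, and put

$$n_*=\cos\phi\,e_0+\sin\phi\,\nu,\qquad o=-\sin\phi\,e_0+\cos\phi\,\nu,\qquad K_0=\frac{1+\cos\phi}{\sin\phi}\in(229,230).$$

The two outliers are $\nu$ and $o$. Define $K$, $h$ and $\eta$ by

$$K\sin\phi=1+\cos\phi-\varepsilon^2K_0\chi_*\tan\phi,\qquad h=K\cos\phi+\sin\phi,\qquad\eta=\frac K{2B(d+1)+4},$$

where $B=10^5$. Both $K$ and $h$ tend to $K_0$. For a short vector $w$ orthogonal to $f$ and $\nu$, call the two unit vectors $w\pm\sqrt{1-\|w\|^2}\,f$ the *pair of $w$*. With a small parameter $\xi$, to be chosen below, the inliers are:

- (A) the pairs of $\frac h2\big(\varepsilon a_j+\varepsilon^2c_je_0/\cos\phi\big)$, for $j\le m$;
- (B) $B$ copies of each of the vectors $\eta e_0\pm\sqrt{1-\eta^2}\,v$, for $v\in\{e_1,\dots,e_d,f\}$;
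- (C) the pairs of $\frac32\eta e_0+\xi e_d$ and of $\frac12\eta e_0-\xi e_d$;
- (D) one or more copies of $f$, bringing the total number of points to $L$.

This requires $L\ge4d(q+1)+2B(d+1)+11$, which holds when $L\ge CD$. The points in (B) and (C) sum to $Ke_0$.

Let $Z\subset\mathcal S$ be the set of linear combinations of the inliers with coefficients in $[-1,1]$. Its support function is the inlier part of $F$. For $c=c_0e_0+c'\in\mathcal S$ with $c'\perp e_0$, the points (B) alone contribute at least $\max\{200|c_0|,B\|c'\|\}$. Hence $Z$ contains the centered ball of radius $100$ in $\mathcal S$.

**The spectral initialization.** Let $\Sigma(\varepsilon,\xi)=\sum_jx_jx_j^\top$. At $(0,0)$ the vectors $e_1,\dots,e_d,f$ are eigenvectors with eigenvalues at least $B$. On the remaining plane $\Sigma$ equals $a\,e_0e_0^\top+\nu\nu^\top+oo^\top$, where $a=(2B(d+1)+5)\eta^2<1$. In the basis $(n_*,o)$ its entries satisfy

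$$\Sigma_{11}<1,\qquad\Sigma_{22}-\Sigma_{11}=1+(1-a)\cos2\phi>1,\qquad\Sigma_{12}=(1-a)\sin\phi\cos\phi.$$

So the least eigenvalue $\lambda\le\Sigma_{11}$ is simple. Its eigenvector is $n_*-\tau_0o$, where $\tau_0=\Sigma_{12}/(\Sigma_{22}-\lambda)\in(0,\sin\phi)$. In particular,

$$0<K_0\tau_0<2. \tag{10}$$

Near $(0,0)$ the least eigenvector $u(\varepsilon,\xi)$, scaled so that $u\cdot n_*=1$, is smooth. At $\varepsilon=0$ the $e_d$-row of the eigenvalue equation reads

$$(e_d^\top\Sigma e_d-\lambda)(u\cdot e_d)+2\eta\xi\,(u\cdot e_0)=0.$$

Since $u\cdot e_0>0$, the derivative of $u\cdot e_d$ with respect to $\xi$ is nonzero at $(0,0)$. By the implicit function theorem we can choose $\xi=\xi(\varepsilon)\to0$ so that $u\cdot e_d=-\varepsilon\Lambda$.

For $1\le i<d$ the off-diagonal entries in the $e_i$-row are $O(\varepsilon^2)$, and those in the $f$-row vanish. By (9) it follows that

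$$u=\varepsilon\tilde y_0+n_*-\tilde\tau o,\qquad \tilde y_0\to y_0,\quad\tilde\tau\to\tau_0. \tag{11}$$

Changing the sign of $n_0$ changes the sign of the whole run, so we take $n_0=u/\|u\|$.

**The first $T$ steps.** The convex function $F(b)-|f\cdot b|$ is invariant under the reflection $f\mapsto-f$. Hence, when $n\perp f$, all solutions of $\mathrm{LP}(n)$ lie in $f^\perp$, and we may work in that space.

Let $b_k=\varepsilon y_k+n_*$. For small $\varepsilon$, the points (B), (C) and $\nu$ have positive inner products with $b_{k+1}$, while $o\cdot b_{k+1}=0$. The points (A) contribute $h\varepsilon^2g(y_{k+1})$ to $F(b_{k+1})$. Therefore the subgradients at $b_{k+1}$ of the restriction of $F$ to $f^\perp$ are

$$\begin{aligned}p(v,s)&=Ke_0+h\big(\varepsilon v+\varepsilon^2\chi\,e_0/\cos\phi\big)+\nu+so\\&=h\big(\varepsilon v+(1+\varepsilon^2\chi)n_*\big)+\big(s-1-\varepsilon^2(h\chi-K_0\chi_*)\tan\phi\big)o,\end{aligned} \tag{12}$$

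where $v\in\partial g(y_{k+1})$, $s\in[-1,1]$ and $\chi=g(y_{k+1})-v\cdot y_{k+1}$. The map $(v,s)\mapsto p(v,s)$ is an affine bijection from $\mathbb R^{d+1}$ onto the hyperplane of Lemma 10. Choose

$$v=\lambda_ky_k,\qquad\lambda_k=\frac{1+\varepsilon^2g(y_{k+1})}{1+\varepsilon^2y_k\cdot y_{k+1}}\to1.$$

Then $v$ is interior to $\partial g(y_{k+1})$, $1+\varepsilon^2\chi=\lambda_k$, and $\chi\to\chi_k$. So (12) becomes

$$p(v,s)=h\lambda_kb_k+(s-s_k)\,o,\qquad\text{where}\quad \frac{s_k-1}{\varepsilon^2}\to K_0(\chi_k-\chi_*)\tan\phi. \tag{13}$$

For $1\le k<T$, (9) gives $0<s_k<1$. Taking $s=s_k$, Lemma 10 shows that the recursion maps the direction of $b_k$ to that of $b_{k+1}$.

For $k=0$, repeat the computation with $\tilde y_0$ in place of $y_0$. By (11), the value of $s$ that makes $p(v,s)$ a positive multiple of $u$ tends to $1-K_0\tau_0$. This lies in $(-1,1)$ by (10), so Lemma 10 applies again. Thus $n_k=b_k/\|b_k\|$ for $1\le k\le T$, and each of the first $T$ linear programs has a unique solution. The vectors $n_0,\dots,n_T$ all make an angle at most $\phi$ with $\mathcal S$.

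**The last step.** By (9) we have $s_T>1$. The identities (12) and (13) remain valid for $s=s_T$. They give $\rho n_T=w+\nu+s_To$ for some $\rho>0$ and $w\in Z$. Let $\theta=(1+\cos\phi)/(1+s_T\cos\phi)\in(0,1)$. A direct computation gives

$$\theta\rho\,n_T-\nu-o=\theta w+(1-\theta)(-\tan\phi\;e_0).$$

The right side is interior to $Z$ in $\mathcal S$, because $-\tan\phi\,e_0$ is. Since $\partial F(\nu)=Z+\nu+o$, Lemma 10 gives $n_{T+1}=\nu$.

**General position and optimality.** Fix a sufficiently small $\varepsilon$. Perturb the points slightly on the sphere into general position, keeping the inliers in $\mathcal S$. The vector $n_0$ varies continuously, and the solution set of (2) is upper semicontinuous in the data and in $n$. Since the unperturbed solutions are unique, $n_0,\dots,n_T$ move arbitrarily little. The interior condition in the last step is open under such perturbations, so $n_{T+1}=\nu$ still holds exactly.

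The perturbed set $Z$ still contains the ball of radius $5$ in $\mathcal S$. Let $c+t\nu$ be a unit vector with $0\ne c\in\mathcal S$. As there are only two outliers,

$$F(c+t\nu)\ge5\|c\|+|t|F(\nu)-2\|c\|>F(\nu),$$

where we used $F(\nu)\le2$ and $\|c\|+|t|\ge1$. Thus $\pm\nu$ are the only global minimizers. Finally, $T\ge q^d\ge(L/5D)^{D-3}$. ∎

### 5.5 Proof of Corollary 7

Let $X$ be the data matrix. For every unit vector $b$,

$$F(n_0)\le\sqrt L\,\|X^\top n_0\|\le\sqrt L\,\|X^\top b\|\le\sqrt L\,F(b).$$

Every step except the last multiplies $F$ by at most $1-\tau\le e^{-\tau}$. Hence there are at most $(\log L)/(2\tau)$ such steps. Under the stated hypothesis the output is one of the vectors $n_0,\dots,n_T$ of Theorem 6. ∎

### 5.6 Proof of Theorem 8

Let $z_j=\bar x_j+\sigma\zeta_j$, $r=\lceil\sqrt D\rceil$ and $\tau=\sigma L^{-1-D/r}$. Almost surely any $D$ of the $z_j$ are linearly independent. If $v$ is a unit vector independent of $z_j$, then $\Pr(|z_j\cdot v|\le s)\le s/\sigma$. Each of the following events fails with probability at most $1/L$.

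- (E1) $\|z_j\|\le L^3$ for all $j$. This follows from Markov's inequality for $\|\zeta_j\|^2$.
- (E2) Each of $z_1,\dots,z_D$ is at distance at least $\sigma/L^2$ from the span of the other $D-1$.
- (E3) For any $D-1$ of the points, with unit normal $v$, at most $r-1$ further points satisfy $|z_j\cdot v|\le\tau$. Here the union bound gives $L^{D-1+r}(\tau/\sigma)^r=1/L$.

Assume all three. The basis dual to $x_1,\dots,x_D$ consists of vectors of norm at most $L^5/\sigma$. Hence $\sigma/L^5\le F\le L$ on the sphere. By (4) and $\cos\phi\le e^{-\phi^2/2}$, every run satisfies

$$\sum_k\phi_k^2\le2\log(L^6/\sigma). \tag{14}$$

Put $\eta=\tau/L^3$ and $J=L^{r-1}$. By (E1) and (E3), for each vertex $v$ at most $D+r-2$ points satisfy $|x_j\cdot v|\le\eta$. A vertex within distance $\eta$ of $v$ is orthogonal to $D-1$ of these points. It is determined up to sign by which of them are omitted, so there are at most $J$ such vertices.

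Consider a run of length $T$, and an index $k\ge1$ with $k+J\le T$. The $J+1$ vertices $n_k,\dots,n_{k+J}$ are distinct up to sign, so one of them is farther than $\eta$ from $n_k$. Thus $\sum_{i=k}^{k+J-1}\phi_i>\eta$, and by Cauchy–Schwarz $\sum_{i=k}^{k+J-1}\phi_i^2>\eta^2/J$. Summing over disjoint windows and using (14), we obtain

$$T\le J+2J^2\eta^{-2}\log(L^6/\sigma)\le13\,L^{4\sqrt D+8}\sigma^{-2}\log(L/\sigma).\qquad∎$$

### 5.7 Proof of Theorem 9

Let $r=\lceil D^\gamma\rceil$. Apply Proposition 3 with $d=r-1$ and $q=3$. This gives $m\le8r$ and $T\ge3^{r-1}\ge2^{r}$. By enlarging $R$ we may take $R=e^{Cr}$, which exceeds every fixed power of $D$ when $D$ is large. Set

$$\varepsilon=R^{-3},\qquad p=\lfloor D/r\rfloor-1,\qquad A=r\log r,\qquad t=\sqrt{A/p}.$$

Since $\gamma<1/4$, we have

$$r^3\log r=o(p),\qquad r\sqrt{(\log D)/D}=o(1/A),\qquad t=o(1). \tag{15}$$

**The base points.** Divide the standard basis into vectors $f_a$ and $e_{a,i}$, where $a\le r$ and $i\le p$, and fewer than $r$ spare vectors. The base points are the spare vectors, the unit vectors $(tf_a\pm e_{a,i})/\sqrt{1+t^2}$, and $m$ copies of the zero vector. There are at most $3D$ of them.

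Under (3), the zero vectors become independent uniform points $o_1,\dots,o_m$ of the sphere. With probability $1-o(1)$, each of the other points moves by at most $D^{-2}$. We condition on any such positions of the other points, and mark the resulting perturbed objects with a tilde. All estimates below are uniform in these positions and in the sign patterns $\omega$.

**A family of subspaces.** For $\omega\in\{\pm1\}^{r\times p}$, call the points $(tf_a+\omega_{a,i}e_{a,i})/\sqrt{1+t^2}$ *free*, and let $u$ be their sum. Let $E$ be the matrix whose columns are the remaining $D-r$ nonzero base points. The orthogonal complement $V_\omega$ of its columns has the orthogonal basis

$$v_a=f_a+t\sum_i\omega_{a,i}e_{a,i},\qquad\|v_a\|^2=1+A,\qquad a\le r.$$

With $s=(A-1)/(A+1)$ we have

$$\sum_i\big[(tf_a+\omega_{a,i}e_{a,i})-s\,(tf_a-\omega_{a,i}e_{a,i})\big]=\frac{1+s}{t}\,v_a.$$

Consequently $\|E^+u\|_\infty=s$. Also, the projection of $u$ onto $V_\omega$ equals $Kn_*$, where $n_*$ is the normalization of $\sum_av_a$ and $K=(2+o(1))\sqrt D$. Every free point has inner product $(2+o(1))/\sqrt D$ with $n_*$.

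Apart from an identity block for the spare vectors, $(E^\top E)^{-1}$ is block diagonal with $p\times p$ blocks

$$(1+t^2)\Big(I-\frac{t^2}{1+A}\mathbf 1\mathbf 1^\top\Big).$$

Hence $\|E^+\|\le2$, and $\|E^+x\|_\infty\le8\|x\|_\infty$ for every $x$.

For matrices of equal rank, $\|\tilde E^+-E^+\|\le2\|E^+\|\|\tilde E^+\|\|\tilde E-E\|$, and the projectors onto their ranges differ by at most $\|E^+\|\|\tilde E-E\|$ (Wedin, 1973). Here $\|\tilde E-E\|\le D^{-3/2}$, so both differences are $O(D^{-3/2})$. Also $\|u\|\le D$ and $\|\tilde u-u\|\le1/D$. Write the projection of $\tilde u$ onto $\tilde V_\omega$ as $\tilde K\tilde n_*$, with $\tilde K>0$ and $\|\tilde n_*\|=1$. Then

$$\tilde K=(2+o(1))\sqrt D,\qquad\|\tilde n_*-n_*\|=O(1/D),\qquad\|\tilde E^+\tilde u\|_\infty\le1-\frac2{A+1}+O(D^{-1/2}).$$

In particular, every perturbed free point has inner product at least $1/\sqrt D$ with $\tilde n_*$.

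With probability $1-o(1)$ we have $\|o_j\|_\infty\le3\sqrt{(\log D)/D}$ for all $j$. By (15), on this event

$$\Big\|\tilde E^+\Big(\tilde u+\sum_js_jo_j\Big)\Big\|_\infty<1\qquad\text{for all }\omega\text{ and all }s_1,\dots,s_m\in[-1,1]. \tag{16}$$

**A good subspace gives a long run.** Let the columns of $Q_\omega\in\mathbb R^{D\times r}$ be an orthonormal basis of $\tilde V_\omega$, with last column $\tilde n_*$, chosen independently of the $o_j$. Call $\omega$ *good* if

$$\big\|Q_\omega^\top o_j-\tilde K\,(\varepsilon a_j,\varepsilon^2c_j)\big\|\le R^{-11}\qquad\text{for all }j\le m. \tag{17}$$

Suppose that $\omega$ is good and that (16) holds. For $\|y\|\le2R$, all perturbed free points have positive inner products with $Q_\omega(\varepsilon y,1)$, and together they contribute exactly $\tilde K$ to $F$. The columns of $\tilde E$ contribute nothing. By (17), the $o_j$ contribute $\tilde K\varepsilon^2g(y)$, up to an error of at most $2mR^{-11}\le\tilde K\varepsilon^2R^{-4}$. So the restriction of $F$ to $\tilde V_\omega$ satisfies (5), and Lemma 4 applies to the recursion restricted to $\tilde V_\omega$.

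It remains to check that the unrestricted recursion stays in $\tilde V_\omega$. Let $n$ be one of the first $T$ iterates, and let $b$ solve the restricted problem $\mathrm{LP}(n)$. By Lemma 4, the free points have positive inner products with $b$. Optimality gives $s_j\in[-1,1]$ such that the projection of $\tilde u+\sum_js_jo_j$ onto $\tilde V_\omega$ is $F(b)\,n$. Therefore

$$F(b)\,n=\tilde u+\sum_js_jo_j-\tilde Ec,\qquad c=\tilde E^+\Big(\tilde u+\sum_js_jo_j\Big).$$

Taking the inner product with any feasible $b'\in\mathbb R^D$ gives

$$F(b')\ge F(b)+(1-\|c\|_\infty)\,\|\tilde E^\top b'\|_1.$$

By (16), every solution of the unrestricted problem lies in $\tilde V_\omega$. Hence every run from the normalization of $Q_\omega(\varepsilon y_0,1)$ has length at least $T$.

**Many nearly orthogonal subspaces.** For two patterns let $\rho_a=\frac1p\sum_i\omega_{a,i}\omega'_{a,i}$. If the patterns are independent and uniform, the $\rho_a$ are independent and subgaussian with variance proxy $1/p$. Hence

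$$\Pr\big(\max_a|\rho_a|>\tfrac14\big)\le2re^{-p/32},\qquad\mathbb E\exp\Big(2m\sum_a\rho_a^2\Big)\le\Big(1-\frac{4m}p\Big)^{-r/2}=1+o(1).$$

Draw $N=\lceil\exp(r^3\log r)\rceil$ independent patterns. We apply a union bound to the first estimate, using (15), and Markov's inequality to the nonnegative variable $\exp(2m\sum_a\rho_a^2)-1$ averaged over pairs. This shows that we can fix a family $\mathcal C$ of $N$ patterns with two properties:

- all distinct pairs satisfy $\max_a|\rho_a|\le1/4$;
- the average of $\exp(2m\sum_a\rho_a^2)$ over distinct pairs is $1+o(1)$.

The cosines of the principal angles between $V_\omega$ and $V_{\omega'}$ are $|1+A\rho_a|/(1+A)$. The perturbation changes the ordered cosines by $O(D^{-3/2})$. So for distinct $\omega,\omega'\in\mathcal C$, the singular values of $M=Q_\omega^\top Q_{\omega'}$ can be indexed so that the $a$th is at most $|\rho_a|+2/A\le1/2$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/4]$,

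$$\det(I-M^\top M)^{-m/2}\le\exp\Big(2m\sum_a\rho_a^2+\frac{8mr}{A^2}\Big). \tag{18}$$

As $mr/A^2\to0$, the average of the left side over distinct pairs is at most $1+o(1)$.

**Existence of a good subspace.** The projection of a uniform point of the sphere onto $l$ orthonormal vectors has density

$$\kappa_l\,(1-\|x\|^2)^{(D-l-2)/2}\quad\text{on the unit ball},\qquad\kappa_l=\frac{\Gamma(D/2)}{\pi^{l/2}\,\Gamma((D-l)/2)}.$$

For large $D$ we have $\kappa_r\ge1$, and the log-convexity of $\Gamma$ gives $\kappa_{2r}\le\kappa_r^2$. Put

$$\pi_0=\big(\kappa_r\operatorname{vol}_r\mathbb B(0,R^{-11})\big)^m\ge\big(R^{-11}/\sqrt r\big)^{rm}=e^{-O(r^3)}.$$

Then $N\pi_0\to\infty$.

The balls in (17) lie within distance $1/R$ of the origin, and $mD/R^2\to0$. Hence each $\omega$ is good with probability between $(1-o(1))\pi_0$ and $\pi_0$.

For distinct $\omega,\omega'\in\mathcal C$, the Gram determinant of the columns of $[Q_\omega\ Q_{\omega'}]$ is $\det(I-M^\top M)$. The joint density of $(Q_\omega^\top o_j,Q_{\omega'}^\top o_j)$ is therefore at most $\kappa_{2r}\det(I-M^\top M)^{-1/2}$. So both patterns are good with probability at most $\pi_0^2\det(I-M^\top M)^{-m/2}$.

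Let $Y$ be the number of good patterns in $\mathcal C$. By (18) and the Cauchy–Schwarz inequality,

$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{(1-o(1))(N\pi_0)^2}{N\pi_0+(1+o(1))(N\pi_0)^2}=1-o(1).$$

Intersecting this event with (16) completes the proof. ∎

## 6. Conclusions

We determined the worst-case length of the linear programming recursion for DPCP up to a factor $C^D$, and found that it matches exhaustive search. Exponentially long runs occur even with two outliers, spectral initialization and eventual exact recovery. Gaussian perturbation of inverse polynomial size reduces the longest run to a stretched exponential in $D$, but not to a polynomial.

Three questions remain open. For unit-norm data in a fixed dimension $D\ge4$, our bounds place the exponent of $L$ between $D-3$ and $D-1$. In the smoothed model, they place the exponent of $D$ in the logarithm of the length between $1/4$ and $1/2$. Finally, Theorem 9 chooses the initial vector after seeing the data, and we do not know whether the run from the spectral initialization has polynomial smoothed length.

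## References

N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223, 1999.

D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the $k$-means method. *Journal of the ACM*, 58(5), 2011.

P. Felzenszwalb, C. Klivans, and A. Paul. Iterated linear optimization. arXiv:2012.02213, 2021.

E. Goles and J. Olivos. The convergence of symmetric threshold automata. *Information and Control*, 51, 1981.

M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. In *Advances in Neural Information Processing Systems*, 2010.

N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23, 1986.

V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

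G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12, 1998.

B. Manthey and H. Röglin. Improved smoothed analysis of the $k$-means method. In *ACM–SIAM Symposium on Discrete Algorithms*, 2009.

L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2024.

T. Pham Dinh and H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22, 1997.

H. Späth and G. A. Watson. On orthogonal linear $\ell_1$ approximation. *Numerische Mathematik*, 51(5):531–543, 1987.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

M. C. Tsakiris and R. Vidal. Hyperplane clustering via dual principal component pursuit. In *International Conference on Machine Learning*, 2017. arXiv:1706.01604.

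M. C. Tsakiris and R. Vidal. Dual principal component pursuit. *Journal of Machine Learning Research*, 19, 2018. arXiv:1510.04390.

A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45, 2011.

P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 13, 1973.

Z. Zhu, Y. Wang, D. P. Robinson, D. Q. Naiman, R. Vidal, and M. C. Tsakiris. Dual principal component pursuit: probability analysis and efficient algorithms. arXiv:1812.09924, 2018.
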